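# STABLE STATES OF LOW SELECTIVITY IN THE ORIGINAL BIENENSTOCK–COOPER–MUNRO THEORY: PARITY AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear neuron is exposed to $K$ linearly independent, equally probable patterns. Its synapses follow the averaged Bienenstock–Cooper–Munro rule in its original form, where the threshold is a power of the mean response. The modification function is assumed to have simple zeros with a fixed ratio of slopes. It has been argued that equilibria of low selectivity are then unstable. We show that this is false in general, and determine how far it holds.

For $K\ge2$, an equilibrium responding to $k\ge1$ patterns can be stable if and only if $k$ is odd and less than $K$. This remains true if all cosines between patterns must be positive. For the quadratic rule and odd $k\ge3$, the least $K$ that permits such a state with Gram condition number at most $\kappa$ lies between constant multiples of $k\rho^{2k}$ and $k^3\rho^{2k}$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Stable states responding to several patterns thus first appear when $\kappa-1$ is of order $K^{-1/6}$. If the cosines must be positive, they first appear at $\kappa-1=\exp(-\Theta(\sqrt{\log K}))$.

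## I. INTRODUCTION

A theory of the development of selectivity has to explain why a neuron does not settle into responding to many stimuli alike. Bienenstock, Cooper and Munro (1981, 1982; hereafter BCM) proposed that a sliding modification threshold prevents this. In Section III of their report they argue informally that equilibria of low selectivity are unstable. Their Theorem 1 establishes convergence to maximum selectivity for two patterns with nonnegative cosine. Their Theorem 3 does the same for $K$ patterns that are orthogonal or nearly so, with an unspecified tolerance.

Later analysis has mostly concerned a variant in which the threshold is the mean of the squared response. That rule has an objective function, and for linearly independent patterns its stable equilibria are exactly the maximally selective ones (Intrator and Cooper, 1992). This has been extended to networks (Castellani et al., 1999) and, with a triplet rule, to mixtures (Lawlor and Zucker, 2014). Selectivity can be impaired by adding further ingredients, such as a lagging threshold (Udeigwe et al., 2017) or weight dependence (Albesa-González et al., 2022). For the unmodified original rule with independent patterns, we know of no earlier example of a stable state responding to several of them.

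In the present paper we construct such states, and prove bounds showing that the constructions are close to best possible. When $K$ is even, a stable neuron can respond equally to all patterns but one. Stable states responding to order $\log K$ patterns occur within any fixed distance of an orthonormal environment, even with positive cosines. The tolerance in BCM's Theorem 3 therefore cannot be independent of $K$.

Sections II and III set up the problem. Section IV gives the results on parity and conditioning, and Section V treats nearly orthonormal patterns with positive cosines. The proofs are in the appendices.

## II. PRELIMINARY REMARKS AND DEFINITIONS

### Notation

An *environment* consists of $K\ge2$ linearly independent vectors $d^1,\dots,d^K$, presented with equal probability. Its Gram matrix is $G=(d^i\cdot d^j)$. Every positive definite matrix arises in this way. The *condition number* of the environment is the ratio of the extreme eigenvalues of $G$. The environment is *positive* (or *nonnegative*) if all entries of $G$ are.

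A neuron in state $m$ has responses $c_i=m\cdot d^i$, with mean $\bar c$. While $d^i$ is presented,

$$\dot m=\phi(c_i,\bar c)\,d^i. \tag{1}$$

The threshold is $\theta=(\bar c/c_0)^p\,\bar c$, with $p,c_0>0$, and we put $q=p+1$. For $\bar c>0$, the function $\phi$ is continuously differentiable, vanishes at $c=0$, and has the sign of $c-\theta$ for $c>0$. We assume that both zeros are simple, and that the ratio of slopes

$$a=-\,\partial_c\phi(\theta,\bar c)\,/\,\partial_c\phi(0,\bar c)>0$$

does not depend on $\bar c$. The quadratic rule $\phi=c(c-\theta)$ has $a=1$.

Averaging (1) over the patterns gives

$$\dot c_i=\frac1K\sum_jG_{ij}\,\phi(c_j,\bar c). \tag{2}$$

An equilibrium is called *stable* if all eigenvalues of the linearization of (2) have negative real part. Components of $m$ orthogonal to the patterns play no role.

The letter $C$ denotes positive constants depending only on $p$ and $a$. Its value may change from one occurrence to the next. Matrix norms are operator norms.

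### Selectivity

For each set $S$ of $k\ge1$ patterns there is an equilibrium with $c_i=\theta$ on $S$, $c_i=0$ off $S$, and $\bar c=c_0(K/k)^{1/p}$. We call it a *$k$-state*. Its BCM selectivity, one minus the ratio of mean to maximum response, is $1-k/K$. The 1-states are the maximally selective equilibria.

We take $S=\{1,\dots,k\}$ and $n=K-k$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1$ for a vector of ones.

## III. MODIFICATION OF SYNAPSES NEAR AN EQUILIBRIUM

At a $k$-state, $d\theta/d\bar c=qK/k$. Up to a positive factor, the Jacobian of (2) is therefore

$$J=G\Big(\Lambda-\frac{aq}{k}\mathbf 1_S\mathbf 1^{T}\Big),\qquad \Lambda=\operatorname{diag}(aI_k,-I_n). \tag{3}$$

With the mean-square threshold, the rank-one term would be a multiple of $\mathbf 1_S\mathbf 1_S^T$. The bracket would be symmetric, and Sylvester's law of inertia would make stability independent of $G$. In (3), by contrast, responses to the silent patterns move the threshold to first order. All our examples use this feedback.

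The matrix $G\Lambda$ has $k$ positive and $n$ negative eigenvalues. The effect of the threshold is described by

$$T(z)=\frac{\det(z-J)}{\det(z-G\Lambda)}=1+\frac{aq}k\mathbf 1^T(z-G\Lambda)^{-1}G\mathbf 1_S, \tag{4}$$

which satisfies $T(0)=-p$ and $T(\infty)=1$.

For $k<K$, put

$$H=|\Lambda|^{1/2}G|\Lambda|^{1/2},\quad \Sigma=\operatorname{diag}(I_k,-I_n),\quad e_+=\frac{\mathbf 1_S}{\sqrt k},\quad e_-=\frac{\mathbf 1-\mathbf 1_S}{\sqrt n},\quad R=\sqrt{\frac{an}k}.$$

Thus $H=G$ when $a=1$, and in all cases

$$T(z)=1+q\,(e_++Re_-)^T(zH^{-1}-\Sigma)^{-1}e_+. \tag{5}$$

Write $[x,y]=x^T\Sigma y$. Let $\psi_1,\dots,\psi_K$ be orthogonal for this form, with $[\psi_j,\psi_j]=\sigma_j=\pm1$, and let $\mu_j>0$. If $H=\sum_j\mu_j\psi_j\psi_j^T$, then $G\Lambda$ has eigenvalues $\sigma_j\mu_j$, and (5) becomes

$$T(z)=1+q\sum_j\frac{u_jv_j\mu_j}{z-\sigma_j\mu_j},\qquad u_j=e_+\cdot\psi_j,\quad v_j=(e_++Re_-)\cdot\psi_j. \tag{6}$$

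Stability carries over to random presentation. Suppose that patterns are drawn independently and each is shown for a time $\tau$. Each of the vector fields (1) vanishes at a $k$-state. If the state is stable, let $V$ be a quadratic Lyapunov function for $J$. For small $\tau$, and near the state, one presentation reduces the expectation of $V$ by a fixed factor. The supermartingale inequality then shows that the responses converge to the $k$-state, with probability tending to 1 as their initial values approach it.

## IV. MATHEMATICAL RESULTS

We first ask which equilibria can be stable at all.

**Theorem 1.** *Let $1\le k\le K$. If $k$ is even or $k=K$, then $J$ has a positive eigenvalue in every environment. If $k$ is odd and $k<K$, there is a positive environment with a stable $k$-state.*

The lowest selectivity of a stable $k$-state is therefore exactly $1/K$ for even $K$, and $2/K$ for odd $K$. Four patterns with positive cosines already permit a stable state of selectivity $1/4$.

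The environments built for Theorem 1 are very ill conditioned. The next result measures how much of this is necessary.

**Theorem 2.** *Assume $a=1$. Let $k\ge3$ be odd, let $\kappa>1$, and put $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.*

*(i) If an environment with condition number at most $\kappa$ has a stable $k$-state, then $K\ge k\rho^{2k}/C$.*

*(ii) For every $K\ge Ck^3\rho^{2k}$ there is such an environment. Its cosines may have either sign.*

*For $a\ne1$, both statements hold with the condition number of $H$ in place of that of $G$.*

The constants do not depend on $k$ or $\kappa$, so either can be held fixed. Let $\delta(K)$ be the infimum of those $\delta$ for which some environment of $K$ patterns, with condition number at most $1+\delta$, has a stable $k$-state with $k\ge2$.

**Corollary 1.** *Assume $a=1$ and let $K\to\infty$. For fixed $\kappa>1$, the largest $k$ for which a stable $k$-state occurs with condition number at most $\kappa$ is*

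$$\frac{\log K}{2\log\rho}+O(\log\log K).$$

*Moreover, $K^{-1/6}/C\le\delta(K)\le CK^{-1/6}$.*

The first statement follows by solving the bounds of Theorem 2 for $k$. For the second, Theorem 1 excludes even $k$, and $\rho=(\sqrt\kappa+1)^2/(\kappa-1)$. Part (i) gives $\rho^6\le CK$ for every odd $k\ge3$, and part (ii) with $k=3$ gives the converse.

## V. NEARLY ORTHONORMAL PATTERNS WITH POSITIVE COSINES

BCM observed that negative cosines can cause complicated behavior, and regarded nonnegative cosines as the reasonable case. We now impose this restriction together with near orthonormality. If the condition number is at most $1+\delta$, then all cosines are at most $\delta$ and all lengths agree to within a factor $1+\delta$. In this section $a$ is arbitrary.

**Theorem 3.** *Let $k\ge3$ be odd, let $0<\delta\le1/2$, and put $L=\log(1/\delta)$.*

*(i) Suppose $\delta\le1/(C\sqrt k)$. If a nonnegative environment with condition number at most $1+\delta$ has a stable $k$-state, then $\log K\ge kL^2/C$.*

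*(ii) Whenever $\log K\ge CkL^2$, there is a positive environment with condition number at most $1+\delta$ and a stable $k$-state.*

Positivity thus replaces the exponent $kL$ of Theorem 2 by $kL^2$ when $\delta$ is small. Define $\delta_+(K)$ like $\delta(K)$, using only positive environments.

**Corollary 2.** *Let $K\to\infty$. For fixed $\delta>0$, the largest $k$ for which a stable $k$-state occurs in a positive environment with condition number at most $1+\delta$ is of order $\log K$. Moreover,*

$$\exp\big(-C\sqrt{\log K}\big)\le\delta_+(K)\le\exp\big(-\sqrt{\log K}/C\big).$$

Both existence statements follow from Theorem 3(ii). The condition numbers of $G$ and $H$ differ by a factor of at most $\max(a,1/a)$, so Theorem 2(i) gives $k=O(\log K)$ for bounded $\delta$.

For the lower bound on $\delta_+$, consider a stable $k$-state with $k\ge3$ and $\delta\le1/2$. If Theorem 3(i) applies, then $L^2\le C\log K$. If it does not, then $L^2\le\delta^{-2}\le Ck\le C\log K$.

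## VI. DISCUSSION

For the original rule and independent patterns, the conclusions are as follows.

1. The rule itself excludes only those $k$-states with $k$ even or $k=K$. Any further exclusion depends on the environment.
2. Bounded conditioning restores a weak form of BCM's principle. Every stable $k$-state then has selectivity at least $1-O(\log K/K)$, and the logarithm cannot be removed.
3. For the quadratic rule, BCM's Theorem 3 cannot extend to all environments with condition number $1+CK^{-1/6}$. Even with positive cosines, it cannot extend to $1+\exp(-\sqrt{\log K}/C)$.

These thresholds are sharp in the orders stated for the existence of stable states responding to several patterns. We do not claim global convergence below them, and we have not estimated the basins of attraction above them. The examples are specially designed, and do not bear on circular environments or on the mean-square rule. A factor $k^2$ remains between the bounds of Theorem 2.

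## Appendix A: Proof of Theorem 1

Symbols introduced in an appendix are local to it.

If $k$ is even, (4) gives $\det(-J)=-p(-a)^k\det G<0$, so $J$ has a positive eigenvalue. If $k=K$, the bracket in (3) is symmetric with $K-1$ positive eigenvalues, and $J$ has as many. If $k=1$ and $G=I$, then $J$ is triangular with eigenvalues $-ap$ and $-1$. Adding a small positive multiple of $\mathbf 1\mathbf 1^T$ to $G$ preserves stability.

Now let $k\ge3$ be odd and $n\ge1$. We use widely separated time scales, as in Fisher and Fuller (1958) and Ballantine (1970). The task is to find a suitable basis whose first vector is positive.

**The first $n$ vectors.** Choose $x$ supported on $S$, with entries there positive and not all equal. Put $\psi_1=x+\sqrt{1+|x|^2}\,e_-$. Let $\psi_2,\dots,\psi_n$ be orthonormal, supported off $S$, and orthogonal to $e_-$. Then $\sigma_1=\dots=\sigma_n=-1$. Their $[\,,]$-orthogonal complement $W$ has dimension $k$, and $[\,,]$ is an inner product on it.

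Let $u',v'\in W$ represent, in that inner product, the functionals $y\mapsto e_+\cdot y$ and $y\mapsto(e_++Re_-)\cdot y$. These vectors are independent. Indeed, a combination of $e_+$ and $e_-$ that annihilates $W$ lies in the span of $\Sigma\psi_1,\dots,\Sigma\psi_n$. Since $x$ is not parallel to $e_+$, it lies in the span of $\psi_2,\dots,\psi_n$, and is therefore zero. Hence $[u',v']<|u'||v'|$, with norms taken in $W$.

**The remaining vectors.** For any orthonormal basis $\psi_{n+1},\dots,\psi_K$ of $W$, set

$$\tau_j=1-q\sum_{i\le j}\sigma_iu_iv_i.$$

Then $\tau_0=1$, $\tau_1=\dots=\tau_n=1+qu_1v_1>0$, and $\tau_K=-p$ by (6) at $z=0$. In particular $q[u',v']=\tau_n+p$.

We want $\tau_{n+j}=(-1)^j\varepsilon$ for $1\le j<k$. This prescribes nonzero products $r_j=u_{n+j}v_{n+j}$, with

$$\sum r_j=[u',v'],\qquad \sum|r_j|=[u',v']+2(k-1)\varepsilon/q.$$

Fix $\varepsilon>0$ so small that the last sum is less than $|u'||v'|$.

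Consider vectors in $\mathbb R^k$ with coordinates $U_j=s_j\sqrt{|r_j|}$ and $V_j=r_j/U_j$. The product $|U||V|$ equals $\sum|r_j|$ when all $s_j=1$, and tends to infinity with $s_1$. We can thus arrange $|U||V|=|u'||v'|$, and then $|U|=|u'|$ by a common rescaling of the $s_j$. The pairs $(U,V)$ and $(u',v')$ now have the same Gram matrix. An isometry from $\mathbb R^k$ to $W$ carrying one pair to the other supplies the basis.

Since $k$ is odd, $\tau_j$ now has the sign of $\prod_{i\le j}(-\sigma_i)$ for every $0\le j\le K$.

**The environment.** Take $\mu_j=t^j$ with $t\to0$. Then $H/t\to\psi_1\psi_1^T$, so the environment is positive for small $t$. By (6), $T(-t^{j+1/2})\to\tau_j$. At the same point, $\det(z-G\Lambda)$ has the sign of $(-1)^{K-j}\prod_{i\le j}(-\sigma_i)$. Thus $\det(z-J)$ alternates in sign at the $K+1$ negative points $-t^{j+1/2}$, $0\le j\le K$. All its roots are therefore negative. ∎

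## Appendix B: Proof of Theorem 2(i)

Stability forces $T$ to wind many times around the origin, as in Nyquist's criterion. We bound the winding by potential theory. For an earlier use of potential theory to limit the control of clustered eigenvalues, see Olshevsky (2015).

By Theorem 1, $k<K$. Write $\kappa=e^{2h}$ and $t=\tanh h$. Rescale the environment so that the spectrum of $H$ lies in $[e^{-h},e^h]$.

**Residues.** Put $X=H^{1/2}\Sigma H^{1/2}$ and $f_\pm=H^{1/2}e_\pm$. The eigenvalues $\xi_j$ of $X$ have moduli in $[e^{-h},e^h]$, and

$$T(z)=1+q(f_++Rf_-)^T(z-X)^{-1}f_+=1+\sum_j\frac{b_j}{z-\xi_j}.$$

We claim that

$$\sum|b_j|\le Ce^h(1+tR).$$

For $h\ge1$ this is the Cauchy–Schwarz inequality. For $h\le1$, the vectors

$$(X\mp I)f_\pm=H^{1/2}\Sigma(H-I)e_\pm$$

have norm $O(h)$. Hence so do the component of $f_+$ in the negative spectral subspace of $X$ and the component of $f_-$ in the positive one. Cauchy–Schwarz on each subspace proves the claim.

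**An upper bound on zeros.** In the variable $\zeta=z^2$, the even part of $T$ is

$$F(\zeta)=\frac{T(z)+T(-z)}2=1+\sum_j\frac{b_j\xi_j}{\zeta-\xi_j^2}.$$

Its poles lie in $[1/\kappa,\kappa]$, whose half-length is at least $\kappa t/2$. Map this interval affinely onto $[-1,1]$. In the new variable, the residues of $F$ have total modulus at most $B=C(1/t+R)$, and we may assume $B\ge1$.

Boole's identity (1857) states that, for real $s_j$ and positive $w_j$ and $y$, the set of real $s$ with $|\sum w_j/(s-s_j)|>y$ has length $2\sum w_j/y$. Treating positive and negative residues separately, we find that $\{|F-1|>y\}$ has length at most $4B/y$. Its measure under the arcsine distribution $\omega$ is then at most $C\sqrt{B/y}$. Therefore $\int\log|F|\,d\omega\le\log(CB)$.

Let $g\ge0$ be the Green function of the complement of the interval, with pole at infinity. It vanishes on the interval, and $\int\log|s-s_0|\,d\omega(s)=g(s_0)-\log2$. Since $F(\infty)=1$, factoring $F$ gives, in the variable $\zeta$,

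$$\sum_{F(\zeta)=0}g(\zeta)=\int\log|F|\,d\omega\le\log(CB). \tag{B1}$$

The identity $((zH)^{-1}-\Sigma)^{-1}=-\Sigma-\Sigma(zH-\Sigma)^{-1}\Sigma$ turns (5) into

$$-T(1/z)/p=1+(q/p)(e_+-Re_-)^T(zH-\Sigma)^{-1}e_+.$$

The preceding argument applies to this function, with $H^{-1}$ in place of $H$. Thus (B1) also bounds $\sum g(1/\zeta)$ by $\log(CB)$.

**A lower bound on zeros.** By stability and (4), $T$ has no zero in the closed right half-plane. It has exactly $k$ poles there, none on the imaginary axis. The argument principle and conjugate symmetry show that $\arg T(iy)$ changes by $k\pi$ in absolute value as $y$ runs from 0 to $\infty$. Both endpoint values of $T$ are real. Hence $F(-y^2)=\operatorname{Re}T(iy)$ vanishes at least $k$ times.

For $y>0$,

$$g(-y)=2\operatorname{artanh}\sqrt{\frac{y+1/\kappa}{y+\kappa}},\qquad y\frac{d}{dy}g(-y)=\frac{y}{\sqrt{(y+\kappa)(y+1/\kappa)}}.$$

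The last expression is increasing, so $g(-y)$ is convex in $\log y$. Consequently

$$g(-y)+g(-1/y)\ge2g(-1)=2\log\rho.$$

Adding the two versions of (B1) yields $\rho^k\le C(1/t+R)$.

Finally, $1/t\le\coth(h/2)=\rho\le(\rho^k)^{1/3}$. It follows that $\rho^k\le C(1+R)\le C\sqrt{K/k}$. ∎

## Appendix C: Proof of Theorem 2(ii)

Write $\kappa=e^{2h}$. Let $h'>0$ be the largest number for which $\Delta=(\sinh h')/k$ satisfies both $\Delta\le1$ and $h'+\Delta\le h$. Put $t=\tanh h'$ and $\rho'=\coth(h'/2)$.

We have

$$\rho'^k\le e\rho^k,\qquad 1/\Delta\le k\rho'\le ek\rho^k. \tag{C1}$$

Indeed, $\sinh(\log\rho')=1/\sinh h'$. This gives the first inequality when $\Delta=1$, and shows that the second follows from the first. When $h'+\Delta=h$, the first follows because $\log\coth(s/2)$ has derivative $-1/\sinh s$.

**The choice of $T$.** Let $x_1,\dots,x_k$ be the zeros of the Chebyshev polynomial $P$ of degree $k$, defined by $P(\cos s)=\cos ks$. Set

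$$\mu_j=\mu_{k+j}=\sqrt{\frac{1+tx_j}{1-tx_j}}\quad(j\le k),\qquad \mu_j=1\quad(j>2k).$$

Let $\sigma_j=1$ for $j\le k$ and $\sigma_j=-1$ otherwise. All $\mu_j$ lie in $[e^{-h'},e^{h'}]$, and $\prod_{j\le k}\mu_j=1$ by symmetry of the $x_j$. Define $r_j$ by

$$T_*(z)=\frac{(z^2+z/k+p^{1/k})^k}{\prod_{j\le k}(z^2-\mu_j^2)}=1+q\sum_{j\le2k}\frac{r_j\mu_j}{z-\sigma_j\mu_j}.$$

Since $k$ is odd, $T_*(0)=-p$, and so $\sum\sigma_jr_j=1$.

Put $x(z)=(z^2-1)/(t(z^2+1))$. The denominator of $T_*$ equals $(1+z^2)^kP(x(z))/P(1/t)$, since both polynomials are monic and have the same zeros. For real $z$, the numerator is at most $C(1+z^2)^k$ in modulus. Also

$$P(1/t)\le\rho'^k,\qquad |P'(x_j)|=\frac k{\sqrt{1-x_j^2}},\qquad zx'(z)=\frac{1-t^2x(z)^2}t.$$

Taking residues at $\pm\mu_j$, we obtain

$$|r_j|,\,|r_{k+j}|\le C\rho'^k\frac{t\sqrt{1-x_j^2}}{k(1-t^2x_j^2)}\le C\rho'^k\frac{t}{k\sqrt{1-t^2}}\le C\Delta\rho^k. \tag{C2}$$

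**Two vectors.** Let $\beta$ be a small fixed multiple of $\Delta$. Define $u\in\mathbb R^K$ by

$$u_j=\sqrt{(1+\beta^2)/k}\quad(j\le k),\qquad u_j=\beta/\sqrt k\quad(k<j\le2k),$$

and $u_j=0$ otherwise. For $j\le2k$ put $w_j=(r_j/u_j-u_j)/R$.

The hypothesis on $K$ gives $K>2k$ and $R\ge Ck\rho^k$, with $C$ as large as we please. By (C1) and (C2), the first $k$ coordinates of $w$ then have norm at most $\beta$, and the next $k$ have norm at most $1/2$. Choose $w_{2k+1}$ so that $[w,w]=-1$, the remaining coordinates being zero. Then

$$[u,u]=1,\qquad [u,w]=0,\qquad u_j(u_j+Rw_j)=r_j,$$

where $r_j=0$ for $j>2k$.

**The environment.** The vectors $u,w$ are within $O(\beta)$ of Euclidean unit vectors $u^\circ,w^\circ$, supported on $S$ and off $S$ respectively. A block orthogonal matrix carries $e_+,e_-$ to $u^\circ,w^\circ$.

Next apply the $[\,,]$-reflections in $u^\circ+u$ and in $u$. Their product is $I+O(\beta)$. It sends $u^\circ$ to $u$, and $w^\circ$ to some $w'$ with $[u,w']=0$. The reflections in $w'+w$ and in $w$ then fix $u$ and send $w'$ to $w$. Their product is again $I+O(\beta)$. These estimates do not depend on the dimension.

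Call the composite map $\Psi^T$. It preserves $[\,,]$, hence so does $\Psi$. Take the columns of $\Psi$ as the $\psi_j$ in (6). Then $T=T_*$, and $H$ has condition number at most

$$e^{2h'}(1+C\beta)\le e^{2h'+2\Delta}\le\kappa.$$

By (4),

$$\det(z-J)=(z^2+z/k+p^{1/k})^k(z+1)^{K-2k}.$$

All its roots have negative real part. ∎

## Appendix D: Proof of Theorem 3(i)

Rescale so that the least eigenvalue of $G$ is 1. Then $E=G-I$ has nonnegative entries and $\|E\|\le\delta$. By Ostrowski's (1959) quantitative law of inertia, the ordered eigenvalues of $G^{1/2}\Lambda G^{1/2}$ are those of $\Lambda$ multiplied by factors in $[1,1+\delta]$. We may assume that $\delta$ is small and that $\delta\sqrt k\le1/16$.

**A series with nonnegative coefficients.** Put $\beta=-1/(z+1)$. Let $Z$ be diagonal, with entries $a/(z-a)$ on $S$ and $\beta$ off $S$. Define

$$x=(z-G\Lambda)^{-1}G\mathbf 1_S,\qquad F=\Lambda x+\mathbf 1_S.$$

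The equation $zx=GF$ is equivalent to $F=\frac z{z-a}\mathbf 1_S+ZEF$. Therefore, whenever $\delta\|Z\|\le1/2$,

$$\Big|\frac{z-a}zF_i-1\Big|\le2\delta\|Z\|\sqrt k\qquad(i\in S). \tag{D1}$$

Let $E_0$ be the block of $E$ off $S$. For $i\in S$, let $E^i$ be the part off $S$ of the $i$-th column. Eliminating the coordinates off $S$ from (4) gives

$$T(z)=-p+\frac qk\sum_{i\in S}F_i(z)\big(1-aB_i(\beta)\big),\qquad B_i(\beta)=\sum_{j\ge0}\beta^{j+1}\mathbf 1^TE_0^jE^i. \tag{D2}$$

The series $B(r)=1+k^{-1}\sum_iB_i(r)$ has nonnegative coefficients, and

$$B(1/(2\delta))\le1+\sqrt{K/k}\le K. \tag{D3}$$

We show that stability forces $B$ to grow quickly.

**Two circles.** Let $\Pi(z)$ be the product of $z-\lambda$ over the $k$ positive eigenvalues $\lambda$ of $G\Lambda$. By stability, $T\Pi$ is analytic and has no zeros in the right half-plane. Thus $\log|T\Pi|$ has the same mean on the circles $|z-a|=2a\delta$ and $|z-a|=a/2$.

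On the smaller circle, $|\Pi|\le(3a\delta)^k$, while (D1) and (D2) give $|T|\le C\sqrt k\,B(1)/\delta$. On the larger circle, $|\Pi|\ge(a/4)^k$. The mean of $\log|T|$ on the larger circle is therefore at most

$$\log B(1)+\log(C\sqrt k/\delta)+k\log(12\delta)\le\log B(1)-kL/2. \tag{D4}$$

The last step uses $k\ge3$ and the smallness of $\delta$.

**Growth of $B$.** Remove the discs $|z-a|\le a/2$ and $|z+1|\le1/4$ from the Riemann sphere. On the closure of the remaining domain, $T$ is analytic and $\|Z\|\le4$. So $|T|\le CB(4)$ there, with $C\ge1$.

The harmonic measures of this domain at $-2$ and at $\infty$ both dominate $\gamma$ times normalized length on $|z-a|=a/2$, for some $\gamma=\gamma(a)>0$. Apply them to the nonpositive subharmonic function $\log(|T|/(CB(4)))$. By (D4),

$$1+|T(-2)|\le CB(4)e^{-\gamma kL/2}.$$

At $z=-2$ we have $\beta=1$, and (D1) gives $1/(2+a)\le F_i\le3/2$. Hence (D2) implies $B(1)\le C(1+|T(-2)|)$. For small $\delta$ it follows that

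$$\log B(4)-\log B(1)\ge\gamma kL/4.$$

Since $\log B(r)$ is convex in $\log r$, and $B(1)\ge1$,

$$\log B(1/(2\delta))\ge\frac{\log(1/(2\delta))}{\log4}\cdot\frac{\gamma kL}4\ge kL^2/C.$$

Comparison with (D3) completes the proof. ∎

## Appendix E: Proof of Theorem 3(ii)

We couple the active patterns to a chain of silent patterns, which ends in a very large group of silent patterns. The following lemma lets all couplings be nonnegative. It is in the spirit of Pólya's (1928) method of obtaining positive coefficients by multiplying by a power of a linear form.

Put $\eta=\delta/10$, $\lambda_i=1+i\eta/k$ and $\nu_i=1+a\lambda_i$, for $1\le i\le k$.

**Lemma.** *There are an integer $M$ with $k-1\le M\le CkL$, and polynomials $P_i$ of degree at most $M-k+1$ with nonnegative coefficients, such that*

$$\sum_i\frac{P_i(w)}{w+\nu_i}=\frac{(w+\frac12)^M}{\prod_i(w+\nu_i)}. \tag{E1}$$

*Proof.* First take two nodes $\nu_i$ and $\nu_{i+s}$. Write them as $\nu(1-\alpha)$ and $\nu(1+\alpha)$. Then $1\le\nu\le1+2a$ and $s\delta/(Ck)\le\alpha\le1$.

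Put $w=\nu y$ and $(w+\frac12)^m=\sum b_jy^j$. The sequence $b_j$ is unimodal. Its largest term $b_l$ is at least $(\nu+\frac12)^m/(m+1)$, and its alternating sum has modulus $r=(\nu-\frac12)^m$. Hence $b_l\ge5r/\alpha$ if we take

$$m=m_s=\lceil C\log(k/(s\delta))\rceil.$$

Define a polynomial $f$ by the coefficients

$$f_j=b_j-b_{j-1}+\cdots\quad(0\le j<l),\qquad f_j=b_{j+1}-b_{j+2}+\cdots\quad(l\le j<m).$$

They are nonnegative by unimodality, and

$$\sum b_jy^j=(1+y)f(y)\pm ry^l.$$

One of $f_{l-1},f_l$ is at least $(b_l-r)/2$. If it is the former, substitute $y^l=(1+y)y^{l-1}-y^{l-1}$ and absorb the first term into $f$. In either case we obtain a representation $(1+y)f+r'y^j$, where $f$ has nonnegative coefficients, $|r'|=r$, and $f_j\ge(b_l-3r)/2\ge r/\alpha$. It equals

$$\tfrac12(1+y+\alpha)(f+r'y^j/\alpha)+\tfrac12(1+y-\alpha)(f-r'y^j/\alpha).$$

Thus $(w+\frac12)^{m_s}=(w+\nu_i)U+(w+\nu_{i+s})V$, where $U,V$ have nonnegative coefficients and degree less than $m_s$.

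With $\Pi_{i,s}=\prod_{j=i}^{i+s}(w+\nu_j)$, this reads

$$\frac{(w+\frac12)^{m_s}}{\Pi_{i,s}}=\frac U{\Pi_{i+1,s-1}}+\frac V{\Pi_{i,s-1}}.$$

Apply it successively for $s=k-1,\dots,1$. We obtain (E1) with $M=\sum_sm_s$. Since $\sum_s\log(k/s)\le k$, we have $M\le CkL$. ∎

**The environment.** Let $\ell=M-k+2$. Let $E$ be $\eta$ times the adjacency matrix of a path on $\ell$ vertices, with coordinate vectors $b_1,\dots,b_\ell$. Put $A=\operatorname{diag}(\lambda_i)$ and $D=I+E$. Let $\Gamma$ be the nonnegative $\ell\times k$ matrix with columns

$$\Gamma_i=\frac{gk}{aq}\,\eta^{1-\ell}P_i(E)b_1.$$

The gain $g$, with $1\le g\le C^M$, will be chosen below. By (E1), $P_i(1)\le(3/2)^M$. Hence $\|\Gamma\|\le\exp(CkL^2)$.

Embed $\mathbb R^\ell$ isometrically in the coordinates off $S$. Send $b_1,\dots,b_{\ell-1}$ to coordinate vectors, and $b_\ell$ to the normalized indicator of the other $n-\ell+1$ coordinates. Put $\varepsilon=(n-\ell+1)^{-1/2}$. On $\mathbb R^k\oplus\mathbb R^\ell$ define

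$$G=\begin{pmatrix}A&\varepsilon\Gamma^T\\ \varepsilon\Gamma&D\end{pmatrix},$$

and let $G$ be the identity on the orthogonal complement.

The matrix $G-I$ has nonnegative entries. The hypothesis on $K$ gives $\varepsilon\|\Gamma\|\le\eta$. So $\|G-I\|\le3\eta$, and the condition number is less than $1+\delta$.

On the orthogonal complement, $J=-I$. On $\mathbb R^k\oplus\mathbb R^\ell$, write vectors as $(x,\varepsilon y)$. In these coordinates $J$ becomes

$$J_\varepsilon(x,y)=(AF-\varepsilon^2\Gamma^Ty,\ \Gamma F-Dy),$$

where

$$F=ax-\frac{aq}k\Big(\mathbf 1\cdot x+y_\ell+\varepsilon\sum_{j<\ell}y_j\Big)\mathbf 1.$$

**The limiting matrix.** The matrix $J_0$ is a rank-one perturbation of the triangular matrix $J_*(x,y)=(aAx,\ a\Gamma x-Dy)$. Put

$$\chi(z)=\det(z+D)\prod_i(z-a\lambda_i),\qquad T_A(z)=1+\frac{aq}k\sum_i\frac{\lambda_i}{z-a\lambda_i}.$$

The determinant lemma gives $\det(z-J_0)=\chi T_0$, where

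$$T_0=T_A+\frac{aq}k\,z\sum_i\frac{b_\ell^T(z+D)^{-1}\Gamma_i}{z-a\lambda_i}.$$

Since $b_\ell^TE^jb_1=0$ for $j<\ell-1$, every polynomial $P$ of degree less than $\ell$ satisfies

$$b_\ell^T(w-E)^{-1}P(E)b_1=\eta^{\ell-1}P(w)/\det(w-E).$$

Use this with $w=-z-1$, together with (E1) and $k+\ell=M+2$. The result is

$$\det(z-J_0)=(z+\tfrac12)^M\big(Q(z)+gz\big),\qquad Q=\frac{\chi T_A}{(z+\frac12)^M}. \tag{E2}$$

**Stability of $J_0$.** This is a quantitative form of the classical high-gain argument. The polynomial $\chi T_A$ is monic of degree $M+2$, and its zeros have modulus at most $C$. Because $k$ is odd,

$$Q(0)=2^Mp\det D\prod_i(a\lambda_i)$$

is positive. It lies between $C^{-M}$ and $C^M$.

Write $Q(z)=z^2+Q(0)+zY(z)$. Then $|Y|\le C^M$ on $\operatorname{Re}z\ge0$. For $|z|\le1$ this follows from Cauchy's estimate. For $|z|\ge1$ it follows from Schwarz's lemma at infinity, applied to $Q/z^2-1$.

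Choose $g=\max(1,2\sup|Y|)$, the supremum being over that half-plane. There $\operatorname{Re}(z+Q(0)/z)\ge0$, so $|z^2+gz+Q(0)|\ge g|z|\ge2|zY(z)|$. Consequently

$$|Q(z)+gz|\ge\tfrac12|z^2+gz+Q(0)|>0\qquad(\operatorname{Re}z\ge0). \tag{E3}$$

By (E2), all eigenvalues of $J_0$ have negative real part.

**Finite $K$.** On the imaginary axis, (E3) gives $|Q+gz|\ge C^{-M}(1+|z|)^2$. Hence $|T_0|\ge C^{-M}$ there. Also $\|(z-J_*)^{-1}\|\le C(1+\|\Gamma\|)$ on that axis. The rank-one inversion formula now gives

$$\sup_{\operatorname{Re}z=0}\|(z-J_0)^{-1}\|\le\exp(CkL^2).$$

On the other hand, $\|J_\varepsilon-J_0\|\le\varepsilon\exp(CkL^2)$. If the constant in the hypothesis on $K$ is large enough, the product of these two bounds is less than 1. No eigenvalue then crosses the imaginary axis along the segment from $J_0$ to $J_\varepsilon$, so the $k$-state is stable.

Finally, add a sufficiently small positive multiple of $\mathbf 1\mathbf 1^T$ to $G$. This makes the environment positive and preserves both stability and the bound on the condition number. ∎
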